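\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tO}{\widetilde O}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp Tracking Rates for TD Learning with\\
Nonstationary and Non-Markovian Data}
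\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately on-policy tabular temporal-difference (TD)
learning follows a changing environment from one trajectory. The data may be
any stochastic process with rewards in $[0,1]$. We assume no Markov property,
stationarity or mixing, and the environment may react to the learner.
Let $H=(1-\gamma)^{-1}$. Suppose that the conditional expected return is
within $\chi$ of a table that moves by at most $\omega(u)$ in $u$ steps, and
that any $h+Nm$ consecutive steps visit each state at least $N$ times.
For every step size $\eta\leq1/2$, the last iterate has sup-norm error
\[
 \tO\Bigl(H\sqrt\eta+\sqrt H\,\chi
       +\sqrt H\,\omega\bigl(h+\sqrt H\,m/\eta\bigr)\Bigr)
\]
with high probability, and none of these powers of $H$ can be lowered.
For drift at speed $\Delta$, the tuned error is
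$\tO(H(m\Delta)^{1/3}+\sqrt H\Delta h)$, whose leading term is minimax
optimal. Rough drift and long gaps between visits make one-step TD learning
polynomially suboptimal. A multi-step version removes both losses and is
minimax optimal, up to logarithms, for every concave $\omega$ on the classes
we specify. Without any coverage condition, and on countable state spaces,
TD learning attains the minimax cumulative error $\tO(HB^{1/3}T^{2/3})$ under
a variation budget $B$.
\end{abstract}

\section{Introduction}

Temporal-difference learning predicts discounted reward by moving the estimate
at the current state toward the observed reward plus the discounted estimate at
the next state \citep{sutton1988}. It is commonly run with a constant step size,
because the quantity being predicted keeps changing. The agent improves its
policy, other agents adapt, and the recorded state omits variables that affect
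the future.

The sharp finite-sample theory concerns a fixed target. Write
$H=(1-\gamma)^{-1}$. Synchronous TD learning reaches sup-norm accuracy
$\varepsilon$ with $\tO(H^3/\varepsilon^2)$ samples per state \citep{li2024}.
\citet{peng2026} showed that one trajectory of a finite irreducible chain is
equally good: in the on-policy case,
\begin{equation}\label{eq:peng}
 \tO\Bigl(\frac{H^3}{\mu_{\min}\varepsilon^2}+\mathfrak h_\star\Bigr)
\end{equation}
transitions suffice. Here $\mu_{\min}$ is the smallest stationary probability
and $\mathfrak h_\star$ is the maximal mean hitting time of the reversed chain.
Both terms are obtained by reversing a stationary Markov chain. We ask which of
them survive when there is no such chain.

The statistical term survives in full. For an arbitrary process, stochastic
fluctuations contribute $\tO(H\sqrt\eta)$ at step size $\eta$, as they do in
\eqref{eq:peng}. The other sources of error obey a square-root law. Let $\chi$
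bound the error of representing the conditional expected return by a table, and
let $\omega$ be the modulus of continuity of that table in time. Let $m$ and $h$
be pathwise counterparts of $1/\mu_{\min}$ and $\mathfrak h_\star$. We prove the
sup-norm bound
\begin{equation}\label{eq:intro}
 \tO\Bigl(H\sqrt\eta+\sqrt H\,\chi
       +\sqrt H\,\omega\bigl(h+\sqrt H\,m/\eta\bigr)\Bigr).
\end{equation}
A contraction argument would multiply the approximation error and the coverage
gap by $H$. The correct factor is $\sqrt H$ for both, as deterministic examples
show.

For $\omega(u)=\Delta u$, tuning $\eta$ gives
$\tO(H(m\Delta)^{1/3}+\sqrt H\Delta h)$. No estimator improves the first term in
the minimax sense. For $\omega(u)=\Delta u^\alpha$ with $\alpha<1$, the leading
term for TD learning exceeds the minimax rate by the factor
$H^{(1-\alpha)/(4\alpha+2)}$. The cause is resonance: TD learning can amplify a
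value oscillation that travels around a cycle of states. With $n$-step returns,
the prefactors $\sqrt H$ become $\sqrt{H/n}$, and $n\approx H$ gives the minimax
rate for every concave modulus.

The proofs use one property of the data: the state that is read by an update is
the state written by the next update. We apply a convex function to each error
coordinate and sum, giving the current state weight $1-\eta$ and every other
state weight one. In this sum, the contribution of bootstrapping cancels from
one step to the next. Exponential functions then control noise and approximation
error. Linear and quadratic functions control the memory of the recursion.

\subsection{Related work}

\paragraph{Comparison with existing guarantees.}
Table~\ref{tab} compares our bounds with the on-policy case of \citet{peng2026},
the closest earlier work. That paper also treats importance-weighted updates,
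which we do not. We borrow its propagation notation and its occupancy bound, and
one of our lower bounds uses its backward particle.

\begin{table}[t]
\centering\small
\caption{Sup-norm error and number of steps needed to forget the initial table,
ignoring logarithms. In the first row, $\eta\leq1/(4H)$, $m=1/\mu_{\min}$ and
$h=\mathfrak h_\star$. The last row takes $n=\lfloor H\rfloor$.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Source & Data & Error & Forgetting time\\
\midrule
\citet{peng2026} & fixed chain & $H\sqrt\eta+H^2\eta$ & $Hm/\eta+h$\\
Theorem~\ref{thm:track} & any process &
 $H\sqrt\eta+\sqrt H\{\chi+\omega(h+\sqrt Hm/\eta)\}$ & $Hm/\eta+\sqrt H\,h$\\
Theorem~\ref{thm:multi} & any process &
 $H\sqrt\eta+\chi+\omega(h+Hm/\eta)$ & $Hm/\eta+h$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Tracking.}
Classical tracking theory studies slowly varying, rapidly mixing models
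\citep{benveniste1990,konda2003}. \citet{khodadadian2026} studies drifting affine
fixed points, including synchronous TD learning with a generative model for a
sequence of reward processes fixed in advance. \citet{nanda2025} and
\citet{singh2026} allow a changing sampling policy while the target stays fixed.
Variation budgets and the exponents in our cumulative bounds are familiar from
prediction without bootstrapping \citep{besbes2015,baby2019}.

\paragraph{Aggregation and non-Markovian data.}
For state aggregation with arbitrary sampling weights, the sup-norm
approximation factor is of order $H$ \citep{tvr1996}. With stationary weights it
is of order $\sqrt H$ in the stationary $L^2$ norm \citep{tvr1999}, and such
weights also improve average performance bounds \citep{vanroy2006}. Our factor
$\tO(\sqrt H)$ holds in sup norm, for the actual iterates, on every path.
\citet{kara2024} prove asymptotic convergence for non-Markovian data under
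ergodicity conditions.

\paragraph{Potential arguments.}
\citet{schapire1996} use a quadratic potential to bound the cumulative squared
loss of TD-type algorithms on individual sequences. \citet{jin2018} regroup
step-size weights along a trajectory. These are precursors of the two lemmas in
Section~\ref{sec:forget}. The quadratic correction in
Section~\ref{sec:forward} plays the role of the total-variance argument of
\citet{azar2013}.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item We prove a coordinatewise oracle inequality for TD learning on an arbitrary
process. It holds at all times and for all comparison tables, including tables
chosen after seeing the data.
\item We derive the tracking bound \eqref{eq:intro} and a cumulative bound that
needs no coverage, and we show that their dependence on $H$ is sharp.
\item We identify the minimax tracking rate for every concave modulus and attain
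it with multi-step returns. We also attain the cumulative rate without knowing
the variation budget.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:setup} describes the problem and Section~\ref{sec:results}
states the guarantees. Section~\ref{sec:framework} introduces the potential,
which Sections~\ref{sec:forward} and~\ref{sec:forget} analyze.
Section~\ref{sec:ext} treats multi-step returns and unknown drift, and
Section~\ref{sec:lower} contains the lower bounds. The appendices complete the
remaining proofs. Throughout, $c$ and $C$ are positive universal constants whose
values may change.

\section{Problem Formulation}\label{sec:setup}

\subsection{Data process and prediction target}
Let $\gS$ be countable and let $(\gF_t)_{t\geq0}$ be a filtration. The state
$S_t\in\gS$ is $\gF_t$-measurable, and the reward $R_t\in[0,1]$ is
$\gF_{t+1}$-measurable. Their joint law is unrestricted, and $\gF_t$ may contain
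variables hidden from the learner. For $\gamma\in(0,1)$, the prediction target is
\[
 G_t=\E\Bigl[\sum_{j\geq0}\gamma^jR_{t+j}\,\Big|\,\gF_t\Bigr]\in[0,H].
\]
A \emph{table} is a function from $\gS$ to $[0,H]$. Absolute values and
inequalities for functions on $\gS$ are coordinatewise. We write $e_s$ for the
indicator of $s$ and $\one$ for the constant function one.

\subsection{Drift and coverage}
The next two conditions concern the realized path up to time $T$. They are used
only for the sup-norm tracking bounds.

\begin{assumption}[Moving target]\label{ass:target}
There are tables $V_0^\star,\ldots,V_T^\star$, a number $\chi\geq0$ and a
nondecreasing function $\omega$ such that, for $0\leq t,u\leq T$,
\[
 |G_t-V_t^\star(S_t)|\leq\chi,\qquad
 \norm{V_t^\star-V_u^\star}_\infty\leq\omega(|t-u|).
\]
\end{assumption}

\begin{assumption}[Coverage]\label{ass:cover}
The set $\gS$ has $d<\infty$ elements, and the path is \emph{$(m,h)$-covering}
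for integers $m\geq1$ and $h\geq0$. That is, for every $N\geq1$, any $h+Nm$
consecutive times in $\{0,\ldots,T\}$ include at least $N$ visits to each state.
\end{assumption}

For a fixed irreducible chain with stationary law $\mu$ and any initial law,
\citet[Lemma~F.2]{peng2026} shows that some state $s$ has fewer than $n\mu(s)/2$
visits in $n$ steps with probability at most
$4d\exp(-n/(96(1+\mathfrak h_\star)))$. By a union bound, the path is
$(m,h)$-covering with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:markovcover}
 m\geq2/\mu_{\min},\qquad
 h\geq96(1+\mathfrak h_\star)\log\bigl(4d(T+1)^2/\delta\bigr).
\end{equation}

\begin{example}[Drifting reward process]\label{ex:drift}
Suppose that time $t$ uses a transition kernel $P_t$ and a reward function $r_t$,
both fixed in advance. The bounded solution of
$V_t^\star=r_t+\gamma P_tV_{t+1}^\star$ satisfies $V_t^\star(S_t)=G_t$, so
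$\chi=0$. We call this model a \emph{drifting reward process}.
\end{example}

\begin{example}[A critic for a changing policy]
Now let $P_t$ and the mean reward $r_t$ be $\gF_t$-measurable, as when a policy is
updated from the data. Let $V_t^\star=(I-\gamma P_t)^{-1}r_t$, and suppose that
$\norm{V_{t+1}^\star-V_t^\star}_\infty\leq\Delta$ for all $t$. Since
$G_t-V_t^\star(S_t)=\gamma\E[G_{t+1}-V_t^\star(S_{t+1})\mid\gF_t]$,
Assumption~\ref{ass:target} holds with $\omega(u)=\Delta u$ and $\chi=H\Delta$.
\end{example}

\begin{example}[Aggregated or partial observations]
Let $S_t$ be the cell of a partition that contains the state of a Markov reward
process on an arbitrary space. If the value function varies by at most $2\chi$ on
each cell, then Assumption~\ref{ass:target} holds with $\omega=0$.
\end{example}

\subsection{TD learning and error propagation}
Fix a table $V_0$ and a step size $0<\eta\leq1/2$. The algorithm is
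\begin{equation}\label{eq:td}
 V_{t+1}=V_t+\eta e_{S_t}\bigl(R_t+\gamma V_t(S_{t+1})-V_t(S_t)\bigr).
\end{equation}
Each iterate is again a table. Errors are carried forward by the operators
\begin{equation}\label{eq:prop}
 B_t=I-\eta e_{S_t}e_{S_t}^\top+\eta\gamma e_{S_t}e_{S_{t+1}}^\top,
 \qquad \Phi_{T,a}=B_{T-1}\cdots B_a,\qquad\Phi_{a,a}=I.
\end{equation}
Their entries are nonnegative, and no row sum exceeds one. For comparison tables
$U_a,\ldots,U_T$, define the \emph{lag}
\begin{equation}\label{eq:lag}
 \Lambda_{T,a}(U)=\Phi_{T,a}|V_a-U_a|
 +\sum_{t=a}^{T-1}(\Phi_{T,t}+\Phi_{T,t+1})|U_{t+1}-U_t|.
\end{equation}

\section{Main Results}\label{sec:results}

Fix $0<\delta<1$ and put $L_T=\log(2T/\delta)$.

\subsection{An oracle inequality}

\begin{theorem}[TD learning on an arbitrary process]\label{thm:oracle}
There is an event $\mathcal E_\delta$ of probability at least $1-\delta$ on which
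the following holds. For all integers $0\leq a<T$ and all tables $U_a,\ldots,U_T$,
\begin{equation}\label{eq:oracle}
 |V_T-U_T|\leq
 \Bigl(8H\sqrt{\eta L_T}
   +16\sqrt{HL_T}\max_{a\leq t\leq T}|G_t-U_t(S_t)|\Bigr)\one
 +\Lambda_{T,a}(U).
\end{equation}
\end{theorem}

The three terms measure noise, approximation error and lag. The coefficients of
the first two involve neither the number of states nor the law of the process.
The operators in the third depend only on the observed states.

\subsection{Tracking in sup norm}

\begin{theorem}[Last-iterate tracking error]\label{thm:track}
Let
\[
 \tau=h+m\lceil2\sqrt H/\eta\rceil,\qquad
 k=\lceil8\sqrt H\log(2d/\eta)\rceil.
\]
On $\mathcal E_\delta$, for every $T\geq k\tau$ at which
Assumptions~\ref{ass:target} and~\ref{ass:cover} hold,
\begin{equation}\label{eq:track}
 \norm{V_T-V_T^\star}_\infty\leq
 10H\sqrt{\eta L_T}+16\sqrt{HL_T}\bigl(\chi+\omega(\tau)\bigr)+2k\,\omega(\tau).
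\end{equation}
In particular, if $\omega(u)=\Delta u$ with $0<m\Delta\leq1/3$, then the step size
$\eta=(m\Delta)^{2/3}$ gives error
\[
 \tO\bigl(H(m\Delta)^{1/3}+\sqrt H\,\Delta h+\sqrt H\,\chi\bigr).
\]
\end{theorem}

\begin{remark}[Zero drift]
When $\chi=0$ and $\omega=0$, the theorem gives accuracy $\varepsilon\leq H$ after
$\tO(H^3m/\varepsilon^2+\sqrt Hh)$ steps. For a fixed chain, the second term is
larger than in \eqref{eq:peng}. The path in Theorem~\ref{thm:sharp}(iii) shows
that coverage alone cannot give a shorter forgetting time. The additive hitting
time in \eqref{eq:peng} therefore depends on time homogeneity.
\end{remark}

\subsection{Cumulative error without coverage}
Let $G_t^-$ be the value of $G$ at the previous visit to $S_t$, and set
$G_t^-=V_0(S_t)$ at a first visit. Define the \emph{variation}
\[
 \gB_T=\sum_{t=0}^T|G_t-G_t^-|.
\]

\begin{theorem}[Cumulative prediction error]\label{thm:cum}
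On $\mathcal E_\delta$, for every $T\geq1$,
\[
 \sum_{t=1}^T|V_t(S_t)-G_t|\leq8HT\sqrt{\eta L_T}+\frac{5H\gB_T}{\eta}.
\]
If $\gB_T\leq B$ with $0<B\leq T/3$, then $\eta=(B/T)^{2/3}$ gives
$\tO(HB^{1/3}T^{2/3})$.
\end{theorem}

For any fixed Markov reward process on $\gS$, including a null recurrent or
transient one, $\gB_T$ is at most $H$ times the number of distinct states visited.

\section{A Framework for Variable Discounts}\label{sec:framework}

\subsection{Prediction with random discounts}
Multi-step returns require us to separate the range of the values from the
horizon. Fix $D>0$. Let $\Gamma_t\in[0,\gamma]$ and $R_t\in[0,(1-\Gamma_t)D]$ be
$\gF_{t+1}$-measurable, and put
\[
 G_t=\E\Bigl[\sum_{j\geq t}\Gamma_t\cdots\Gamma_{j-1}R_j\,\Big|\,\gF_t\Bigr].
\]
Then $G_t\in[0,D]$ and $G_t=\E[R_t+\Gamma_tG_{t+1}\mid\gF_t]$. Replace $\gamma$ by
$\Gamma_t$ in \eqref{eq:td} and \eqref{eq:prop}, and let tables take values in
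$[0,D]$. We keep the notation $H=(1-\gamma)^{-1}$. This setting is in force through
Section~\ref{sec:forget}.

\begin{theorem}[Oracle inequality with variable discounts]\label{thm:general}
Theorem~\ref{thm:oracle} holds in this setting with $8D\sqrt{\eta L_T}$ in place of
$8H\sqrt{\eta L_T}$.
\end{theorem}

Taking $\Gamma_t=\gamma$ and $D=H$ gives Theorem~\ref{thm:oracle}.

\subsection{Responses and the moving potential}
Call step $t$ a \emph{loop} if $S_{t+1}=S_t$, and a \emph{move} otherwise. Put
$b=\eta/(1-\eta)$, so that $b\leq2\eta\leq1$. Let $b_t=\eta$ on a move and $b_t=b$
on a loop. Fix $0\leq a<T$ and write $n=T-a$. The \emph{response} to real inputs
$x_a,\ldots,x_{T-1}$ is $Y[x]=y_T$, where
\begin{equation}\label{eq:response}
 y_a=0,\qquad y_{t+1}=B_ty_t+b_tx_te_{S_t}.
\end{equation}
The identity $B_t\one=\one-\eta(1-\Gamma_t)e_{S_t}$ telescopes to
$\sum_t\eta(1-\Gamma_t)\Phi_{T,t+1}e_{S_t}\leq\one$. Hence
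\begin{equation}\label{eq:trivial}
 |x_t|\leq A(1-\Gamma_t)\ \text{for all }t
 \quad\Longrightarrow\quad\norm{Y[x]}_\infty\leq2A.
\end{equation}

For a convex function $\phi$ with $\phi(0)=0$ and a finitely supported $y$, define
\begin{equation}\label{eq:potential}
 \Psi_t(y)=(1-\eta)\phi(y(S_t))+\sum_{s\neq S_t}\phi(y(s)).
\end{equation}
Suppose that step $t$ changes only the coordinate $S_t$, from $u$ to $u'$, and let
$v$ be the old value at $S_{t+1}$. The potential then changes by
\begin{equation}\label{eq:increment}
 \begin{cases}
  \phi(u')-(1-\eta)\phi(u)-\eta\phi(v)&\text{on a move},\\
  (1-\eta)\bigl(\phi(u')-\phi(u)\bigr)&\text{on a loop}.
 \end{cases}
\end{equation}
The first expression is nonpositive when $u'=(1-\eta)u+\eta v$, whatever the next
state is. All the estimates below rest on this fact.

\section{Forward-Time Analysis}\label{sec:forward}

\subsection{Stochastic inputs}

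\begin{lemma}[Response to noise]\label{lem:noise}
Let $\kappa>0$. Suppose that each $x_t$ is bounded and $\gF_{t+1}$-measurable, with
$\E[e^{\kappa x_t}\mid\gF_t]\leq1$. Then, for $\ell>0$,
\[
 \PB\Bigl(\sup_sY[x](s)>b\ell/\kappa\Bigr)\leq4ne^{-\ell}.
\]
\end{lemma}

\begin{proof}
Take $\lambda=\kappa/b$ and $\phi(z)=e^{\lambda z}-1$. Convexity gives
$e^{\theta z}\leq e^z+1-\theta$ for $\theta\in[0,1]$.
On a move, $u'=(1-\eta)(u+bx_t)+\eta\Gamma_tv$. The increment
\eqref{eq:increment} is therefore at most
\[
 (1-\eta)e^{\lambda u}(e^{\kappa x_t}-1)
 +\eta(e^{\lambda\Gamma_tv}-e^{\lambda v}),
\]
and the last term is at most $\eta$. On a loop,
$u'=(1-\eta(1-\Gamma_t))u+bx_t$, so
$e^{\lambda u'}\leq(e^{\lambda u}+\eta)e^{\kappa x_t}$. In both cases,
\[
 \Psi_{t+1}(y_{t+1})-\Psi_t(y_t)\leq
 (1-\eta)e^{\lambda u}(e^{\kappa x_t}-1)+\eta(1+e^{\kappa x_t}).
\]
Since $u=y_t(S_t)$ is $\gF_t$-measurable, the conditional mean of the right side
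is at most $2\eta\leq1$. Thus $\E\Psi_T(y_T)\leq n$.

At most $n$ coordinates of $y_T$ are nonzero. Hence $\Psi_T(y_T)+n$ is
nonnegative, and it exceeds $e^\ell/2$ if some coordinate exceeds $\ell/\lambda$.
Markov's inequality finishes the proof.
\end{proof}

\subsection{Inputs with bounded returns}
Approximation errors enter through inputs of the form $g_t-\Gamma_tg_{t+1}$. The
bound \eqref{eq:trivial} would amplify them by $4H$. The next lemma is
deterministic.

\begin{lemma}[Square-root amplification]\label{lem:app}
Let $|g_t|\leq A$ for $a\leq t\leq T$, and set $x_t=g_t-\Gamma_tg_{t+1}$. For every
sequence of states and discounts,
\[
 \norm{Y[x]}_\infty\leq9A\sqrt{H\log(8n)}.
\]
\end{lemma}

\begin{proof}
By linearity, we may take $A=1$ and bound $Y[x]$ from above. Put
$\ell=\log(8n)\geq2$. If $\ell>H/5$, then \eqref{eq:trivial} gives the bound
$4H\leq9\sqrt{H\ell}$. Otherwise, set
\[
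 \lambda=\sqrt{\ell/(5H)}\leq1/5,\qquad \Theta=4+5H\lambda,\qquad
 \phi(z)=e^{\lambda z}-1,\qquad z_t=y_t+bg_te_{S_t}.
\]
We show that each step increases $\Psi_t(z_t)$ by at most $e^{\lambda\Theta}$.
Write $g=g_{t+1}$.

On a move, let $v=y_t(S_{t+1})=z_t(S_{t+1})$. Then
\[
 z_{t+1}(S_t)=(1-\eta)z_t(S_t)+\eta\Gamma_t(v-g),\qquad z_{t+1}(S_{t+1})=v+bg.
\]
By convexity, the increment is at most
\[
 \eta e^{\lambda\Gamma_t(v-g)}+(1-\eta)e^{\lambda(v+bg)}-e^{\lambda v}.
\]
If $v<1+5H\lambda$, this is at most $e^{\lambda\Theta}$. If $v\geq1+5H\lambda$,
then $\Gamma_t(v-g)\leq v-g-5\lambda$. We use $e^z\leq1+z+z^2$ for $|z|\leq1$,
together with $(1-\eta)b=\eta$ and $\lambda+5\lambda^2\leq2\lambda$. The increment
divided by $e^{\lambda v}$ is then at most
\[
 \eta e^{-\lambda g-5\lambda^2}+(1-\eta)e^{\lambda bg}-1
 \leq\eta(-\lambda g-5\lambda^2+4\lambda^2)+\eta(\lambda g+\lambda^2)=0.
\]

On a loop, let $u=y_t(S_t)$. Then
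\[
 z_{t+1}(S_t)=\bigl(1-\eta(1-\Gamma_t)\bigr)u+bg_t+b(1-\Gamma_t)g
 =z_t(S_t)+(1-\Gamma_t)(bg-\eta u).
\]
If $u\geq2$, the coordinate does not increase. If $u<2$, its new value is at most
$4$. This proves the claim about increments.

Since $\Psi_a(z_a)\leq e^{\lambda\Theta}$, we have
$\Psi_T(z_T)\leq(n+1)e^{\lambda\Theta}$. The support of $z_T$ has at most $n+1$
states, so every $s$ in it satisfies
\[
 \tfrac12e^{\lambda z_T(s)}\leq\Psi_T(z_T)+n+1\leq4ne^{\lambda\Theta}.
\]
Consequently
$\sup_sy_T(s)\leq1+\Theta+\ell/\lambda=5+2\sqrt{5H\ell}\leq9\sqrt{H\ell}$.
\end{proof}

\subsection{Proof of the oracle inequality}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $a<T$ and write $L=L_T$. If $\eta L>1/32$, then $8D\sqrt{\eta L}>D$ and there is
nothing to prove. Otherwise, let
\[
 \kappa=\sqrt{8\eta L}/D\leq1/(2D),\qquad f(z)=z+\kappa(D^2-z^2).
\]
On $[0,D]$, the function $f$ is concave, nondecreasing and $1$-Lipschitz, and
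$z\leq f(z)\leq\min\{D,z+\kappa D^2\}$.

\emph{Step 1: a noise term that does not involve the comparison tables.}
Define
\[
 \xi_t=R_t+\Gamma_tf(G_{t+1})-f(G_t),\qquad \beta_t=R_t+\Gamma_tG_{t+1}-G_t.
\]
Since $R_t\leq(1-\Gamma_t)f(R_t/(1-\Gamma_t))$, concavity gives
\[
 \xi_t\leq f(G_t+\beta_t)-f(G_t)=(1-2\kappa G_t)\beta_t-\kappa\beta_t^2.
\]
The variable $X=\kappa(1-2\kappa G_t)\beta_t$ has conditional mean zero, and
$|X|\leq\kappa|\beta_t|\leq1/2$. Therefore
$e^{\kappa\xi_t}\leq e^{X-X^2}\leq1+X$. Lemma~\ref{lem:noise} with $\ell=4L$ gives
\begin{equation}\label{eq:noiseevent}
 Y[\xi]\leq(8\eta L/\kappa)\one
\end{equation}
except with probability $4Te^{-4L}$.

\emph{Step 2: a pathwise decomposition.}
Take any tables $U_a,\ldots,U_T$. Put $W_t=f\circ U_t$ and
$g_t=f(G_t)-W_t(S_t)$. Then $|g_t|\leq A$, where $A=\max_t|G_t-U_t(S_t)|$. The
update reads
\[
 V_{t+1}-W_{t+1}=B_t(V_t-W_t)+\eta\zeta_te_{S_t}+W_t-W_{t+1},
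\]
where
\[
 \zeta_t=R_t+\Gamma_tW_t(S_{t+1})-W_t(S_t)
 =\xi_t+(g_t-\Gamma_tg_{t+1})+\Gamma_t(W_t-W_{t+1})(S_{t+1}).
\]
Let $\zeta_t'$ equal $-\eta\zeta_t$ on a loop and zero on a move. Then
$\eta\zeta_t=b_t(\zeta_t+\zeta_t')$. On a loop,
$\zeta_t=R_t-(1-\Gamma_t)W_t(S_t)$. Thus $|\zeta_t'|\leq\eta D(1-\Gamma_t)$, and
\eqref{eq:trivial} bounds $Y[\zeta']$ by $2\eta D$.

For every $x\geq0$, both kinds of step satisfy
$b_t\Gamma_tx(S_{t+1})e_{S_t}\leq B_tx$. The last summand of $\zeta_t$ therefore
contributes at most $\Phi_{T,t}|U_{t+1}-U_t|$ at time $T$. Now unroll the
recursion, using $W_a\geq U_a$, $W_T\leq U_T+\kappa D^2\one$,
\eqref{eq:noiseevent} and Lemma~\ref{lem:app}. The result is
\[
 V_T-U_T\leq\Bigl(\kappa D^2+\frac{8\eta L}\kappa+2\eta D
       +9A\sqrt{H\log(8T)}\Bigr)\one+\Lambda_{T,a}(U).
\]
Because $L\geq\log2$, the first three terms sum to at most $8D\sqrt{\eta L}$.
Because $\log(8T)\leq3L$, the fourth is at most $16A\sqrt{HL}$.

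\emph{Step 3: the other sign and all times.}
Replace $R_t$ by $(1-\Gamma_t)D-R_t$ and $V_0$ by $D\one-V_0$. This replaces $G_t$
by $D-G_t$ and $V_t$ by $D\one-V_t$, so it gives the same bound for $U_T-V_T$.
The events \eqref{eq:noiseevent} do not depend on $U$. Their total failure
probability, over both signs and all $a<T$, is at most
$\sum_{T\geq1}8T^2(\delta/(2T))^4\leq\delta$.
\end{proof}

\section{Forgetting the Past}\label{sec:forget}

The two lemmas in this section hold on every path. The entries of $B_t$ increase
with $\Gamma_t$, so we may take $\Gamma_t=\gamma$ in their proofs.

\subsection{Total influence on later predictions}

\begin{lemma}[Influence of one perturbation]\label{lem:l1}
For every finitely supported $x\geq0$ and every $a\geq0$,
\[
 \sum_{t\geq a}(\Phi_{t,a}x)(S_t)\leq\frac{5H}{2\eta}\norm x_1.
\]
\end{lemma}

\begin{proof}
Let $x_t=\Phi_{t,a}x$ and $\phi(z)=z$. By \eqref{eq:increment}, the potential falls
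by $\eta v/H$ on a move and by $(1-\eta)\eta u/H$ on a loop. Each amount is at least
$\eta x_{t+1}(S_{t+1})/(2H)$. The potential is nonnegative and starts at no more
than $\norm x_1$. The sum is therefore at most $(1+2H/\eta)\norm x_1$, and
$1\leq H/(2\eta)$.
\end{proof}

\subsection{From coverage to uniform forgetting}

\begin{lemma}[Pathwise forgetting]\label{lem:l2}
Let $|\gS|=d$. Suppose that $[a,T)$ contains $k$ disjoint intervals, each of which
includes at least $\lceil2\sqrt H/\eta\rceil$ visits to every state. Then
\[
 \norm{\Phi_{T,a}\one}_\infty^2\leq2d\exp\bigl(-k/(8\sqrt H)\bigr).
\]
\end{lemma}

\begin{proof}
Let $x_t=\Phi_{t,a}\one$, $\phi(z)=z^2$, $E_t=\Psi_t(x_t)$ and
$\sigma_t=x_{t+1}(S_t)-x_t(S_t)$. On a move,
\[
 E_t-E_{t+1}=\eta(1-\eta)(u-\gamma v)^2+\eta(1-\gamma^2)v^2,
 \qquad\sigma_t=\eta(\gamma v-u).
\]
On a loop, $E_t-E_{t+1}\geq3\eta u^2/(4H)$ and $\sigma_t=-\eta u/H$. In both cases,
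\begin{equation}\label{eq:dissipation}
 E_t-E_{t+1}\geq\frac38\Bigl(\frac{\sigma_t^2}\eta
                 +\frac\eta H\,x_{t+1}(S_{t+1})^2\Bigr).
\end{equation}

Consider one of the intervals, say $[p,q)$, and put $N=\lceil\sqrt H/\eta\rceil$.
Since $\sqrt H/\eta\geq2$, we have $N\leq3\sqrt H/(2\eta)$, and each state $s$ is
visited at least $N+1$ times. Let $t_0<\cdots<t_N$ be its first visits in the
interval. For $1\leq j\leq N$, we have $x_p(s)=x_{t_j}(s)-\sum_{i<j}\sigma_{t_i}$.
Square this identity, apply Cauchy--Schwarz and average over $j$:
\[
 x_p(s)^2\leq\frac2N\sum_{j=1}^Nx_{t_j}(s)^2+2N\sum_{i<N}\sigma_{t_i}^2
 \leq3\sqrt H\Bigl(\frac\eta H\sum_{j=1}^Nx_{t_j}(s)^2
                   +\frac1\eta\sum_{i<N}\sigma_{t_i}^2\Bigr).
\]
Summing over $s$ and using \eqref{eq:dissipation} gives
$E_p\leq8\sqrt H(E_p-E_q)$. Each of the $k$ intervals thus multiplies the
nonincreasing sequence $E_t$ by at most $1-1/(8\sqrt H)$. Finally, $E_a\leq d$ and
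$\norm{x_T}_\infty^2\leq2E_T$.
\end{proof}

Appendix~\ref{app:main} combines these lemmas with Theorem~\ref{thm:oracle} to prove
Theorems~\ref{thm:track} and~\ref{thm:cum}.

\section{Extensions}\label{sec:ext}

We return to the setting of Section~\ref{sec:setup}.

\subsection{Multi-step returns}
Fix an integer $1\leq n\leq H$. Independently of the data, flag each time
independently with probability $1/(2n)$. A time is \emph{marked} if it is flagged
and none of the preceding $n-1$ times is flagged. Let $t_0<t_1<\cdots$ be the marked
times. At time $t_{j+1}$, update the table by
\begin{equation}\label{eq:multi}
 V(S_{t_j})\leftarrow(1-\eta)V(S_{t_j})
 +\eta\Bigl(\sum_{t=t_j}^{t_{j+1}-1}\gamma^{t-t_j}R_t
            +\gamma^{t_{j+1}-t_j}V(S_{t_{j+1}})\Bigr).
\end{equation}
Apart from the table, this rule stores one state and a constant number of scalars.
Write $V^{[n]}_T$ for its table at time $T$.

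\begin{theorem}[Tracking with multi-step returns]\label{thm:multi}
There is a universal constant $C$ with the following property. Fix $T$, and put
\[
 \gL=\log\frac{2dT}{\eta\delta},\qquad
 \tau_n=h+m\lceil C\gL\sqrt{nH}/\eta\rceil.
\]
Suppose that $T\geq C\gL\sqrt{H/n}\,\tau_n$. Outside an event of probability at most
$\delta$, Assumptions~\ref{ass:target} and~\ref{ass:cover} imply
\[
 \bigl\|V^{[n]}_T-V_T^\star\bigr\|_\infty\leq
 C\gL\Bigl(H\sqrt\eta+\sqrt{H/n}\,\bigl(\chi+\omega(\tau_n)\bigr)\Bigr).
\]
\end{theorem}

The proof, in Appendix~\ref{app:multi}, applies Theorem~\ref{thm:general} to the
process observed at the marked times.

\subsection{Unknown variation}
The noise term in \eqref{eq:oracle} is known to the learner. We can therefore select
a step size by intersecting confidence intervals, following \citet{lepski1990} and
\citet{goldenshluger1997}. Fix $T\geq2$, and set $K=\lceil\log_4T\rceil$ and
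$L=\log(2KT/\delta)$. For $1\leq j\leq K$, run \eqref{eq:td} from $V_0$ with step
size $\eta_j=4^{-j}$. Let $I_{t,j}$ consist of the points of $[0,H]$ within distance
$\rho_j=16H\sqrt{\eta_jL}$ of the $j$th prediction at $S_t$. Predict any point
$\widehat G_t$ of the last nonempty set among $I_{t,1}\cap\cdots\cap I_{t,j}$,
$j\leq K$.

\begin{proposition}[Adaptation to the variation]\label{prop:adapt}
With probability at least $1-\delta$, simultaneously for all $\varepsilon>0$,
\[
 \#\{1\leq t\leq T:|\widehat G_t-G_t|>\varepsilon\}
 \leq CH^3L(1+\gB_T)/\varepsilon^3.
\]
The cumulative absolute error is then $\tO(H(1+\gB_T)^{1/3}T^{2/3})$, and the
cumulative squared error is $\tO(H^2(1+\gB_T)^{2/3}T^{1/3})$.
\end{proposition}

\begin{proof}
Use Theorem~\ref{thm:oracle} for each run with confidence parameter $\delta/K$ and
the comparison tables from the proof of Theorem~\ref{thm:cum}. If
$G_t\notin I_{t,j}$, then the lag of run $j$ at $S_t$ exceeds $\rho_j/2$. By
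\eqref{eq:totallag}, this happens at most
$10H\gB_T/(\eta_j\rho_j)=2560H^3L\gB_T/\rho_j^3$ times. If $G_t$ lies in the first $j$
intervals, then $|\widehat G_t-G_t|\leq2\rho_j$.

No error exceeds $H$, so assume $\varepsilon<H$. If $\varepsilon\geq2\rho_K$, take
the least $j$ with $2\rho_j\leq\varepsilon$. Since $2\rho_1>H$, we have $j>1$ and
$\rho_j>\varepsilon/4$. Summing the geometric series of counts up to level $j$ proves
the bound. If $\varepsilon<2\rho_K$, then
$T\leq4^K\leq1024H^3L/\varepsilon^3$, and the bound is immediate. For the last two
claims, integrate the smaller of $T$ and the displayed bound against
$\mathrm d\varepsilon$ and $2\varepsilon\,\mathrm d\varepsilon$.
\end{proof}

\section{Lower Bounds and the Scope of Optimality}\label{sec:lower}

All processes in this section are drifting reward processes in the sense of
Example~\ref{ex:drift}. The modulus $\omega$ is concave and nondecreasing, vanishes
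at zero and is not identically zero. In particular,
\begin{equation}\label{eq:concave}
 \omega(u)\geq\omega(w)\min\{1,u/w\}\qquad(u\geq0,\ w>0).
\end{equation}

\subsection{Lower bounds for every estimator}
Let $\mathcal C(\omega,m,h)$ consist of the two-state drifting reward processes whose
values have modulus $\omega$ and whose paths up to time $T$ are $(m,h)$-covering with
probability at least $1-1/T$. Let $w_\star$ be the least integer $w\geq mH$ such that
$\omega(w)\geq\sqrt{H^3m/w}$.

\begin{theorem}[Minimax lower bounds]\label{thm:minimax}
Let $H\geq4$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that $m\geq8$, $h\geq CmH\log T$ and $T\geq\max\{h,w_\star\}$. Every
estimator $\widehat V$ based on $T$ transitions satisfies
\[
 \sup_{\mathcal C(\omega,m,h)}\E\bigl\|\widehat V-V_T^\star\bigr\|_\infty
 \geq c\Bigl(\sqrt{\frac{H^3m}{w_\star}}+\frac{\min\{H,\omega(h)\}}{\log T}\Bigr).
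\]
\item Suppose that $T\geq CH$ and $4H\leq B\leq T$. For every online predictor, there
is a two-state drifting reward process with $\gB_T\leq B$ and
$\E\sum_{t=1}^T|\widehat G_t-G_t|\geq cHB^{1/3}T^{2/3}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:multi} matches part~(i) up to logarithms once its condition on $T$
holds. To see this, take $n=\lfloor H\rfloor$, $\eta=mH/(2w_\star)$ and $\delta=1/T$.
Concavity gives $\omega(\tau_n)\leq\omega(h)+C\gL\omega(w_\star)$. By the minimality of
$w_\star$, either $\omega(w_\star)\leq3\sqrt{H^3m/w_\star}$ or
$\sqrt{H^3m/w_\star}\geq H/2$.

For $\omega(u)=\Delta u$ with $m\Delta\leq1$, the first term in part~(i) has order
$H(m\Delta)^{1/3}$, as in Theorem~\ref{thm:track}. The restriction on $h$ corresponds
to the one in the on-policy lower bound of \citet{peng2026}. Part~(ii) matches
Theorem~\ref{thm:cum} and, by Cauchy--Schwarz, both cumulative rates in
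Proposition~\ref{prop:adapt}.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{A common family.}
Use states $0$ and $1$, reward $R_t=S_t$, and $S_0=0$. State $0$ is left with
probability $q=8/(mH)$, and state $1$ with probability $p_t=(1+\theta\psi_t)/H$. Here
$0<\theta\leq1$, and $\psi_t\in[0,1]$ changes by at most $1/w$ per step.

The gap $J_t=V_t^\star(1)-V_t^\star(0)$ solves $J_t=1+\gamma(1-p_t-q)J_{t+1}$, so
$H/4\leq J_t\leq H$. Let primes denote a second sequence. Subtracting the two Bellman
equations gives
\[
 V_t^\star(s)-V_t^{\star\prime}(s)
 =\sum_{j\geq t}\gamma^{j-t+1}\,\PB(S_j=1\mid S_t=s)\,(p_j'-p_j)J_{j+1}'.
\]
We need four properties of this family.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item Taking $p'$ to be a time shift of $p$ shows that the values have modulus
$\theta H\min\{1,u/w\}$.
\item If $\psi'\geq\psi$ everywhere and $\psi'-\psi=1$ on $[t,t+H]$, then the two
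values at state $1$ and time $t$ differ by at least $c\theta H$. This uses
$\PB(S_j=1\mid S_t=1)\geq(1-2/H)^{j-t}$.
\item By induction, $\PB(S_t=1)\leq8/m$. A transition from state $1$ contributes
relative entropy at most $2\theta^2/H$. If $\psi$ and $\psi'$ differ at no more than
$4w$ observed times, the two data laws therefore have relative entropy at most
$64w\theta^2/(mH)$.
\item Driving the chains with the same uniform variables places this chain between
the homogeneous chains with $p_t=1/H$ and $p_t=2/H$. Each of those has
$\mu_{\min}\geq2/m$ and $\mathfrak h_\star\leq mH$. For $h\geq CmH\log T$, the required
coverage follows from \eqref{eq:markovcover}.
\end{enumerate}

\emph{The statistical term.}
Take $w=w_\star$ and $\theta=c_0\sqrt{mH/w}$, where $c_0$ is a small constant. Compare
$\psi=0$ with the sequence that rises linearly from $0$ to $1$ on $[T-w,T]$ and then
stays at $1$. Both processes belong to the class, by (a), (d) and \eqref{eq:concave}.
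By (c) and Pinsker's inequality, their data laws are within total variation $1/8$. By
(b), the two expected errors sum to at least $c\theta H$.

\emph{The gap term.}
Put $w=\lfloor h/(C\log T)\rfloor\geq H$. Start at $0$, and let each state be left with
probability $1/w$. Coverage again follows from \eqref{eq:markovcover}. Give state $0$
reward zero and state $1$ reward $\theta\psi_t$, where $\theta=\min\{1,\omega(w)/H\}$.
Use the same two choices of $\psi$. Both value paths have modulus $\omega$, and they
differ by at least $\theta H/2$ at state $1$ and time $T$. With probability at least
$\frac12(1-1/w)^w\geq1/8$, the chain remains at $0$ throughout $[T-w,T]$. The data then
coincide under the two models. One expected error is thus at least $c\theta H$, and
\eqref{eq:concave} completes part~(i).

\emph{Cumulative error.}
Use the common family with $m=8$, $w=\lceil8H(T/B)^{2/3}\rceil$ and
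$\theta=c_0\sqrt{H/w}$. The assumptions give $4w\leq T$. By (a),
$\gB_T\leq2H+2T\theta H/w\leq B$.

Divide time into blocks of length $4w$. In each complete block, a fair coin selects
either $\psi=0$ or a trapezoid that rises for $w$ steps, equals $1$ for $2w$ steps and
falls for $w$ steps. Set $\psi=0$ afterward. Fix a time $t$ in the second quarter of a
block, and condition on the coins of the other blocks. Since
$\PB(S_{t+1}=1)\geq(1-3/H)\PB(S_t=1)+1/H$ and $t\geq H$, both alternatives have
$\PB(S_t=1)\geq1/4$. Their data laws are within total variation $1/8$ by (c). By (b),
the mean error at time $t$ is at least $c\theta H$. There are at least $T/8$ such
times, which proves part~(ii).
\end{proof}

\subsection{Sharpness for one-step TD learning}

\begin{theorem}[The powers of $H$ are necessary]\label{thm:sharp}
Let $H\geq C$, $m\geq C\sqrt H$ and $0<\eta\leq1/2$, and consider the iterates
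\eqref{eq:td}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is a fixed two-state chain with $\mu_{\min}=1/2$ and $\mathfrak h_\star=H$
for which
\[
 \liminf_{T\to\infty}\frac1T\sum_{t<T}\E\norm{V_t-V^\star}_\infty^2\geq cH^2\eta.
\]
\item For every $\omega$, there is a deterministic $(m,0)$-covering process with
modulus $\omega$ for which
\[
 \limsup_{t\to\infty}\norm{V_t-V_t^\star}_\infty
 \geq c\min\bigl\{H,\sqrt H\,\omega(\sqrt Hm/\eta)\bigr\}.
\]
\item For all $h\geq0$, $\Delta>0$ and $T_0$, there is a deterministic
$(m,h)$-covering process with modulus $\Delta u$ such that, starting from
$V_0=V_0^\star$, some $T\geq T_0$ has
\[
 \norm{V_T-V_T^\star}_\infty\geq c\min\{H,\sqrt H\Delta h\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}, which also shows that the factor $\sqrt H$
multiplying $\chi$ is necessary. In this parameter range, \eqref{eq:intro} is thus
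sharp up to logarithms at every step size for linear $\omega$, as long as it is below
the trivial bound $H$. For $\omega(u)=\Delta u^\alpha$, write $w=Hm/\eta$. Parts~(i)
and~(ii) then give the two terms
\[
 \sqrt{H^3m/w}\qquad\text{and}\qquad H^{(1-\alpha)/2}\Delta w^\alpha.
\]
The minimax rate balances the same terms without the factor $H^{(1-\alpha)/2}$. This
accounts for the loss $H^{(1-\alpha)/(4\alpha+2)}$ stated in the introduction.

\section{Discussion}
The cubic sample complexity of on-policy TD learning holds for any process whose
conditional expected return is represented by a table. It also gives the minimax
leading term when that table moves at bounded speed. Approximation error and coverage
gaps each cost a factor $\sqrt H$, and multi-step returns remove this cost without
increasing the worst-case statistical error.

Our analysis has two limitations. Importance ratios destroy the cancellation in
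\eqref{eq:increment}, so the results do not contain the off-policy theorem of
\citet{peng2026}. The potential is also a sum over coordinates, so it covers state
aggregation but not general linear features.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}
\bibitem[Azar et~al.(2013)]{azar2013} M.~G. Azar, R.~Munos, and H.~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a generative
model. \emph{Machine Learning}, 91, 2013.
\bibitem[Baby and Wang(2019)]{baby2019} D.~Baby and Y.-X. Wang. Online forecasting of
total-variation-bounded sequences. In \emph{NeurIPS}, 2019.
\bibitem[Benveniste et~al.(1990)]{benveniste1990} A.~Benveniste, M.~M\'etivier, and
P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem[Besbes et~al.(2015)]{besbes2015} O.~Besbes, Y.~Gur, and A.~Zeevi.
Non-stationary stochastic optimization. \emph{Operations Research}, 63, 2015.
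\bibitem[Goldenshluger and Nemirovski(1997)]{goldenshluger1997} A.~Goldenshluger and
A.~Nemirovski. On spatially adaptive estimation of nonparametric regression.
\emph{Mathematical Methods of Statistics}, 6, 1997.
\bibitem[Jin et~al.(2018)]{jin2018} C.~Jin, Z.~Allen-Zhu, S.~Bubeck, and M.~I. Jordan.
Is Q-learning provably efficient? In \emph{NeurIPS}, 2018.
\bibitem[Kara and Y\"uksel(2024)]{kara2024} A.~D. Kara and S.~Y\"uksel. Q-learning for
stochastic control under general information structures and non-Markovian environments.
\emph{Transactions on Machine Learning Research}, 2024.
\bibitem[Khodadadian(2026)]{khodadadian2026} S.~Khodadadian. Stochastic tracking of
drifting affine fixed points. arXiv:2610.25699, 2026.
\bibitem[Konda and Tsitsiklis(2003)]{konda2003} V.~R. Konda and J.~N. Tsitsiklis. Linear
stochastic approximation driven by slowly varying Markov chains.
\emph{Systems \& Control Letters}, 50, 2003.
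\bibitem[Lepskii(1990)]{lepski1990} O.~V. Lepskii. On a problem of adaptive estimation
in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 1990.
\bibitem[Li et~al.(2024)]{li2024} G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi. Is
Q-learning minimax optimal? A tight sample complexity analysis.
\emph{Operations Research}, 72, 2024.
\bibitem[Nanda and Chen(2025)]{nanda2025} P.~Nanda and Z.~Chen. A minimal-assumption
analysis of Q-learning with time-varying policies. arXiv:2510.16132, 2025.
\bibitem[Peng(2026)]{peng2026} Y.~Peng. Near-minimax-optimal rates for asynchronous TD
learning with Markovian data. arXiv:2609.38880, 2026.
\bibitem[Schapire and Warmuth(1996)]{schapire1996} R.~E. Schapire and M.~K. Warmuth. On
the worst-case analysis of temporal-difference learning algorithms.
\emph{Machine Learning}, 22, 1996.
\bibitem[Singh et~al.(2026)]{singh2026} R.~Singh, S.~Chandak, E.~Moulines, V.~S. Borkar,
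and N.~Bambos. Regret and sample complexity of online Q-learning via concentration of
stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.
\bibitem[Sutton(1988)]{sutton1988} R.~S. Sutton. Learning to predict by the methods of
temporal differences. \emph{Machine Learning}, 3, 1988.
\bibitem[Tsitsiklis and Van~Roy(1996)]{tvr1996} J.~N. Tsitsiklis and B.~Van~Roy.
Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22, 1996.
\bibitem[Tsitsiklis and Van~Roy(1999)]{tvr1999} J.~N. Tsitsiklis and B.~Van~Roy. Optimal
stopping of Markov processes: Hilbert space theory, approximation algorithms, and an
application to pricing high-dimensional financial derivatives.
\emph{IEEE Transactions on Automatic Control}, 44, 1999.
\bibitem[Van~Roy(2006)]{vanroy2006} B.~Van~Roy. Performance loss bounds for approximate
value iteration with state aggregation. \emph{Mathematics of Operations Research}, 31, 2006.
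\end{thebibliography}}

\appendix

\section{Proofs of the Tracking Theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Put $a=T-k\tau$. Compare with the piecewise constant tables
\[
 U_t=V^\star_{a+\tau\lfloor(t-a)/\tau\rfloor}.
\]
Then $U_T=V_T^\star$ and $|G_t-U_t(S_t)|\leq\chi+\omega(\tau)$. The sequence changes at
most $k$ times, each time by at most $\omega(\tau)$ in sup norm. The sum in
\eqref{eq:lag} is therefore at most $2k\omega(\tau)$.

By coverage, Lemma~\ref{lem:l2} applies to the $k$ blocks of length $\tau$ and gives
$\norm{\Phi_{T,a}\one}_\infty\leq\sqrt\eta$. The first term in \eqref{eq:lag} is thus
at most $H\sqrt\eta\leq2H\sqrt{\eta L_T}$. Substituting into \eqref{eq:oracle} proves
\eqref{eq:track}. For linear $\omega$, the terms that depend on $\eta$ have order
$H\sqrt\eta+Hm\Delta/\eta$, and the stated step size balances them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cum}]
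Let $U_t(s)$ be the value of $G$ at the latest visit to $s$ up to and including time
$t$. If there has been no visit, let $U_t(s)=V_0(s)$. Then $U_t(S_t)=G_t$, so the
approximation term in \eqref{eq:oracle} vanishes. Moreover,
\[
 \norm{V_0-U_0}_1+\sum_{t<T}\norm{U_{t+1}-U_t}_1=\gB_T.
\]
Applying Lemma~\ref{lem:l1} to each term of \eqref{eq:lag} gives
\begin{equation}\label{eq:totallag}
 \sum_{t=1}^T\Lambda_{t,0}(U)(S_t)\leq5H\gB_T/\eta.
\end{equation}
Evaluate \eqref{eq:oracle} at time $t$ and state $S_t$ with $a=0$, and sum over $t$.
\end{proof}

\section{Proof of the Multi-Step Guarantee}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Condition first on the flags. The states $S_{t_j}$, the filtration $(\gF_{t_j})$, the
discounts $\gamma^{t_{j+1}-t_j}$ and the reward sums in \eqref{eq:multi} fit
Section~\ref{sec:framework} with $D=H$. The prediction targets are $G_{t_j}$. Marked
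times are at least $n$ apart, so the horizon of this process is
$H_n=(1-\gamma^n)^{-1}\leq2H/n$. Apply Theorem~\ref{thm:general} with confidence
parameter $\delta/2$.

Put $k=\lceil8\sqrt{H_n}\log(2d/\eta)\rceil$, and divide the last $(k+1)\tau_n$ times up
to $T$ into $k+1$ blocks. Condition now on a covering state path. Each block contains at
least $N=\lceil C\gL\sqrt{nH}/\eta\rceil$ visits to any given state, and each time is
marked with probability at least $1/(4n)$.

Cut the time axis into cells of length $n$. Each cell contains at most one mark, and
the marks in distinct cells of the same parity are independent. One parity class
contains at least $N/2$ of the visits. The number of marked visits is therefore at
least a sum of independent Bernoulli variables with mean at least $N/(8n)$. By
Chernoff's inequality, it is at least
\[
 N/(16n)\geq\lceil2\sqrt{H_n}/\eta\rceil
\]
except with probability $e^{-N/(64n)}$. For large $C$, a union bound over the $d$ states
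and the $k+1\leq T$ blocks costs at most $\delta/2$.

At each marked time, use as comparison table the value of $V^\star$ at the right
endpoint of its block. The approximation error is at most $\chi+\omega(\tau_n)$. There
are at most $k$ changes, each of size at most $\omega(\tau_n)$, and the final table is
$V_T^\star$. The last block contains a mark, so every update begun in the first $k$
blocks is complete by time $T$. Lemma~\ref{lem:l2} bounds the surviving initial error
by $H\sqrt\eta$. Theorem~\ref{thm:general} now gives the result.
\end{proof}

\section{Proof of the Sharpness Theorem}\label{app:sharp}

\subsection{Stochastic fluctuations}
Let $R_t=S_t\in\{0,1\}$, and let the state switch with probability $1/H$. The gap
between the two values is at least $H/3$. Write $x_t=V_t-V^\star$, and let
$Z_t=R_t+\gamma V_t(S_{t+1})-V_t(S_t)$. Then
$|\E[Z_t\mid\gF_t]|\leq3\norm{x_t}_\infty/H$.

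At a switch, the residual evaluated at $V^\star$ has absolute value at least $H/6$. On
that event, $Z_t^2\geq H^2/72-4\norm{x_t}_\infty^2$. It follows that
\[
 \E\bigl[\norm{x_{t+1}}_2^2-\norm{x_t}_2^2\mid\gF_t\bigr]
 =\E[2\eta x_t(S_t)Z_t+\eta^2Z_t^2\mid\gF_t]
 \geq\frac{\eta^2H}{72}-\frac{8\eta}H\norm{x_t}_\infty^2.
\]
Since $\norm{x_t}_2$ is bounded, averaging over time proves part~(i).

\subsection{Resonance}
Let $S_t=t\bmod m$. Because $m\geq C\sqrt H$, we can choose a multiple $\nu$ of
$2\pi/m$ in $[H^{-1/2},2H^{-1/2}]$. The function
$\varphi\mapsto\sin\varphi-\eta\gamma\sin(\nu+\varphi/m)$ is negative at $0$ and
positive at $4\eta\nu$. Fix a zero $\varphi$ between these points, and put
$\vartheta=\nu+\varphi/m\in[\nu,2\nu]$. For $0<A\leq\sqrt H/16$, define
\[
 V_t^\star(s)=H/2+A\cos(\nu s+\varphi t/m),\qquad
 r_t(s)=V_t^\star(s)-\gamma V_{t+1}^\star(s+1).
\]
The rewards lie in $[0,1]$, since $|r_t(s)-1/2|\leq A(1/H+\vartheta)\leq5/16$. With
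$w=\sqrt Hm/\eta$, the values have modulus at most $8A\min\{1,u/w\}$. By
\eqref{eq:concave}, we may take $A=\min\{\omega(w),\sqrt H\}/16$.

The centered predictions $x_t=V_t(S_t)-H/2$ satisfy
\[
 x_{t+m}=(1-\eta)x_t+\eta\gamma x_{t+1}
   +\eta A\bigl(\cos(\vartheta t)-\gamma\cos(\vartheta(t+1))\bigr).
\]
The homogeneous recursion has nonnegative coefficients with sum less than one, so its
solutions tend to zero. Using $e^{i\vartheta m}=e^{i\varphi}$, we obtain
$x_t-A\operatorname{Re}(Ke^{i\vartheta t})\to0$, where
\[
 K=\frac{\eta(1-\gamma e^{i\vartheta})}
        {e^{i\varphi}-1+\eta(1-\gamma e^{i\vartheta})}.
\]
The denominator is nonzero because $|1-\eta+\eta\gamma e^{i\vartheta}|<1$. By the choice
of $\varphi$, it equals the real number $\eta(1-\gamma\cos\vartheta)-(1-\cos\varphi)$.
Both terms of this difference lie in $[0,4\eta\nu^2]$. Hence
\[
 |K|\geq\frac{\gamma\sin\vartheta}{4\nu^2}\geq\frac{\sqrt H}{16}.
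\]
The centered target is $A\operatorname{Re}e^{i\vartheta t}$. Since
$0<\vartheta\leq\pi/2$, the limit superior of the error is at least
$A|K-1|/2\geq cA\sqrt H$. This proves part~(ii).

The same process satisfies Assumption~\ref{ass:target} for the constant table $H/2$,
with $\omega=0$ and $\chi=A$. The iterates deviate from that table by $c\sqrt H\chi$
infinitely often.

\subsection{Long gaps between visits}
The path below moves an error around a cycle and places most visits far from it. Put
\[
 d=\lceil64\sqrt H\rceil,\qquad n=\lceil d/(2\eta)\rceil,\qquad
 r=\lfloor h/(6d)\rfloor.
\]
We have $m\geq4d$. If $r<n$, then $h\leq CH/\eta\leq C\sqrt Hm/\eta$, and part~(iii)
follows from part~(ii). Assume from now on that $r\geq n$.

\emph{The path.}
Traverse the cycle $0,1,\ldots,d-1,0$ repeatedly, ending at state $0$ at time $T$.
Number the laps backward as $\ell=0,1,\ldots$. In each lap whose number is divisible by
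$n$, insert $r$ loops before leaving each state at circular distance more than $d/8$
from $\eta\ell\bmod d$. Group the laps into periods of $n$ laps, and use arbitrarily many
periods.

Each period has between $dr/2$ and $2dr$ steps. The centers $\eta\ell$ in consecutive
periods differ by $\eta n\in[d/2,(d+1)/2]$. Every state therefore receives $r$ loops in at
least one of any two consecutive periods. Since
\[
 h+Nm\geq6dr+4dN\geq2dr\bigl(2\lceil N/r\rceil+1\bigr),
\]
any $h+Nm$ consecutive times contain $2\lceil N/r\rceil$ complete periods. Thus the path
is $(m,h)$-covering.

\emph{Slow forgetting.}
Let $a$ be the start of the last $M=\lfloor H/(2\eta n)\rfloor$ periods. Then
$M\geq c\sqrt H$, and $T-a\geq\max\{H,c\sqrt Hh\}$. We claim that
\begin{equation}\label{eq:survive}
 (\Phi_{T,a}\one)(0)\geq c.
\end{equation}
Read the path backward with a particle that starts at state $0$. At each transition whose
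source is the particle's position, the particle follows that transition with probability
$\eta$. Expanding the product in \eqref{eq:prop} shows that the left side of
\eqref{eq:survive} is the expectation of $\gamma$ raised to the number of transitions
followed.

Ignore the inserted loops for the moment. Let $X_i$ count the successes in the first $i$
of these independent trials, and put $I=\lfloor H/\eta\rfloor$. The next trial takes place
at state $X_i\bmod d$ in lap $\ell_i=i-\lfloor X_i/d\rfloor$. By Kolmogorov's inequality,
\[
 \max_{i\leq I}|X_i-\eta i|\leq d/16
\]
with probability at least $1-256H/d^2\geq15/16$. On this event, $X_I\leq2H$, and
\[
 |X_i-\eta\ell_i|\leq d/16+H/d\leq d/8\qquad(i\leq I).
\]
The particle thus meets none of the inserted loops. Also
$\ell_I\geq H/(2\eta)\geq Mn$, so it reaches time $a$ within $I$ trials. The left side of
\eqref{eq:survive} is at least $\frac{15}{16}\gamma^{2H}$, which proves the claim.

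\emph{The drift.}
Put $\Delta'=\min\{\Delta,H/(4(T-a))\}\leq1/4$. Let $g_t$ equal $H/2$ until time $a$,
decrease by $\Delta'$ per step until time $T$, and stay constant afterward. At time $t$,
send every state to the next state of the path, with reward
$g_t-\gamma g_{t+1}\in[0,1]$. Then $V_t^\star=g_t\one$, which has modulus $\Delta u$.

The error $x_t=V_t-V_t^\star$ is zero up to time $a$. For $a\leq t<T$,
\[
 x_{t+1}=B_tx_t+\eta\gamma\Delta'e_{S_t}+\Delta'\one\geq B_tx_t+\Delta'\one.
\]
Since $\Phi_{T,t+1}\one\geq\Phi_{T,a}\one$, inequality \eqref{eq:survive} gives
\[
 x_T(0)\geq c\Delta'(T-a)\geq c\min\{H,\sqrt H\Delta h\}.
\]
This proves part~(iii) and completes the proof of Theorem~\ref{thm:sharp}.\qed

\end{document}
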